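# THE HIGHEST FIELD OF A STRESS-LIMITED MAGNET, UP TO A CONSTANT FACTOR

Claude

*Autonomous unpublished manuscript*

**Abstract.** How strong a field can a magnet of given energy produce without breaking? We solve this design problem, up to an absolute constant factor, in the static continuum model of a self-supporting magnet with a straight bore, bounded principal stresses, and bounded current density. The shape, the winding, and the reinforcement are arbitrary. For bore radius $a$ and stress limit $Y$, and when the current limit is inactive, the least stored energy that produces a magnetic pressure $p\ge Y$ is of order $a^3p^{3/2}Y^{-1/2}$. An active current limit replaces $a$ by an explicit larger length. The bound is achieved by a finite, smooth, nearly force-free magnet whose volume is also of optimal order. By contrast, every solenoid with purely azimuthal current needs energy exponential in $p/Y$.

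**Key words.** Optimal design, high-field magnets, force-free fields, virial identities

**AMS(MOS) subject classifications.** 78M50, 74P10, 78A30, 35J61

## 1. Introduction.

In this paper we study a design problem posed by Gilmore, Kelley, Miller, and Williams [7, §2.2]: maximize the central field of a pulsed magnet when the energy is given and the magnet must survive the Lorentz forces and the heating. Those authors use implicit filtering to search a family of multi-layer solenoids. Such a search cannot tell how far its result is from the best possible magnet, or whether solenoids are the right family. We determine the optimal value over all shapes and windings, up to a constant factor, in a static continuum model. We also show that at high fields solenoids need exponentially more energy than the optimum.

We use cylindrical coordinates $(\rho,\phi,z)$, write $r=|x|$, and let $\theta$ be the angle from the $z$-axis. The materials are nonmagnetic, and the units are such that $\mu_0=1$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

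A *magnet* consists of a field $B\in L^2(\mathbb R^3;\mathbb R^3)$ and a symmetric stress tensor $\sigma$. We require that $\sigma$ and the current density $J=\operatorname{curl}B$ be bounded and compactly supported, and that

$$\operatorname{div}B=0,\qquad \operatorname{div}\sigma+J\times B=0 \tag{1.1}$$

as distributions on $\mathbb R^3$. Thus there are no external supports and all surfaces are free of traction. The magnet occupies the set $\Omega$ where $(J,\sigma)\ne0$. Its volume is $V=|\Omega|$ and its energy is $E=\frac12\int|B|^2$.

Given $a,Y>0$ and $0<\Lambda\le\infty$, we call a magnet *admissible* if

$$J=0\ \text{ and }\ \sigma=0\ \text{ for }\rho<a,\qquad |\sigma|\le Y,\qquad |J|\le\Lambda. \tag{1.2}$$

Here $|\sigma|$ is the largest absolute principal stress. The constraints in [7] limit the von Mises stress and the radial stress. When both limits are imposed throughout the magnet, they bound $|\sigma|$. The bound on $J$ models the temperature limit for a pulse of given shape and length without heat conduction. We assume no constitutive law.

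A *solenoid* is a magnet with $J=j(\rho,z)e_\phi$. Its cross section is arbitrary, $j$ may change sign, and $\sigma$ need not be axisymmetric.

For a target field $B_0>0$, let $E_*$ be the infimum of $E$ over admissible magnets with $|B(0)|\ge B_0$. Let $E_{\rm sol}$ be the same infimum over solenoids. The answers depend on the magnetic pressure and an effective bore radius,

$$p=B_0^2/2,\qquad d=\max\{a,\ B_0/\Lambda\}. \tag{1.3}$$

The classical bound for arbitrary geometry is the virial theorem $E=\int\operatorname{tr}\sigma$ (see [12]). It shows that $V\ge ca^3p/Y$, but it gives no lower bound on the energy. For an infinitely long solenoid of outer radius $R$ with uniform hoop stress $Y$, the standard one-dimensional model [10] gives $p=Y\log(R/a)$.

The proposal to reduce the stress by making $J$ nearly parallel to $B$ goes back to Furth, Levine, and Waniek [5]. Shneerson and his coworkers developed it as a way to avoid excessive growth in size, using layer models and computed equilibria [13], [15]. The ends of the winding are a recognized difficulty [3], [15]. One recent design, which uses auxiliary magnets, reports winding stresses below a tenth of the magnetic pressure [14]. We know of no earlier result that matches a finite design with a lower bound valid for all designs as $p/Y\to\infty$.

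**THEOREM 1.1.** *For all $a,Y,B_0>0$ and $0<\Lambda\le\infty$,*

$$c\,pd^3\big(1+\sqrt{p/Y}\big)\le E_*\le C\,pd^3\big(1+\sqrt{p/Y}\big). \tag{1.4}$$

*Every admissible magnet with $|B(0)|\ge B_0$ has $V\ge cd^3(p/Y)^{3/2}$. The upper bound in* (1.4) *is achieved by a smooth axisymmetric magnet contained in a ball of radius $Cd(1+\sqrt{p/Y})$.*

For $p\ge Y$, a single design is therefore optimal up to constants in energy, volume, and diameter. Inverting (1.4), the highest field available with energy $E$ is within constant factors of

$$\min\left\{\Big(\frac{E}{a^3}\Big)^{1/2},\ \frac{(E\sqrt Y)^{1/3}}{a},\ (E\Lambda^3)^{1/5},\ (E\Lambda^3\sqrt Y)^{1/6}\right\}. \tag{1.5}$$

**THEOREM 1.2.** *If in addition $p\ge Y$, then*

$$c\,Yd^3e^{p/Y}\le E_{\rm sol}\le C\,Yd^3e^{2p/Y}. \tag{1.6}$$

*Every admissible solenoid with $|B(0)|\ge B_0$ that lies in $\{r\le R\}$ satisfies*

$$p\le 2.95\,Y\log(R/a). \tag{1.7}$$

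Hence no shaping of the coil or the reinforcement removes the logarithm of the one-dimensional model. For example, a 300 T solenoid with $Y=1$ GPa and $a=5$ mm must extend more than 900 m from its center.

The lower bounds are proved in §2. For general magnets we localize the radial virial identity that Chae and Constantin [1] used for exactly force-free fields (see also Nadirashvili [11]). For solenoids we use a different, nonradial identity. The designs are built in §3. The main step is to construct an exactly force-free field that decays like $1/r$ and carries no current in an infinite cylinder.

## 2. Limits on the Field.

In this section we fix an admissible magnet with $|B(0)|\ge B_0$. Since an $L^2$ field with zero curl and divergence vanishes, $B$ is the Biot–Savart integral of $J$. In particular, it is bounded, continuous, and in $H^1$.

The Maxwell tensor $T=B\otimes B-\frac12|B|^2I$ satisfies $\operatorname{div}T=J\times B$. So $\sigma+T$ is bounded and divergence free, and

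$$-\int T:\nabla v\,dx=\int\sigma:\nabla v\,dx \tag{2.1}$$

for every compactly supported vector field $v\in W^{1,1}$.

Let $\bar B(s)$ be the mean of $B$ over the sphere $r=s$. Newton's theorem applied to the Biot–Savart integral gives

$$B(0)-\bar B(s)=\frac1{4\pi}\int_{r<s}\frac{x\times J}{r^3}\,dx.$$

The right side vanishes for $s\le a$ and always has length at most $\Lambda s$. Therefore

$$|\bar B(s)|\ge B_0\quad(s\le a),\qquad |\bar B(s)|\ge B_0(1-s/d)\quad(s\le d). \tag{2.2}$$

Set $E_t=\frac12\int_{r<t}|B|^2$. By (2.2) and Jensen's inequality,

$$E_a\ge\frac{4\pi}{3}\,pa^3,\qquad E_d\ge\frac{2\pi}{15}\,pd^3. \tag{2.3}$$

### 2.1. Arbitrary Windings.

**PROPOSITION 2.1.** *For every $t>0$,*

$$E\ge\frac23\,\frac{(E_t/t)^{3/2}}{\sqrt{56\pi Y}}\qquad\text{and}\qquad \frac{E_t}{t}\le6\pi Y\Big(\frac{3V}{4\pi}\Big)^{2/3}. \tag{2.4}$$

*Proof.* Let $v=g(r)x/r$ with $g\ge0$, and write $B_r=B\cdot x/r$. The matrix $\nabla v$ is symmetric, with radial eigenvalue $g'$ and double tangential eigenvalue $g/r$. Hence

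$$-T:\nabla v=\tfrac12g'|B|^2+(g/r-g')B_r^2,\qquad |\sigma:\nabla v|\le Y(|g'|+2g/r).$$

For $\ell\ge t$, take $g=r/t$ on $[0,t]$, $g=1$ on $[t,\ell]$, $g=2-r/\ell$ on $[\ell,2\ell]$, and $g=0$ beyond. Then $g/r-g'\ge0$. The integral of $|g'|+2g/r$ is $4\pi\ell^2$ over $\{r<\ell\}$ and $44\pi\ell^2/3$ over $\{\ell<r<2\ell\}$. So (2.1) gives

$$\frac{E_t}{t}\le\frac{E_{2\ell}}{\ell}+\frac{56\pi}{3}Y\ell^2. \tag{2.5}$$

With $E$ in place of $E_{2\ell}$, this inequality also holds for $\ell<t$, because $E\ge E_t$. The choice $\ell^2=E_t/(56\pi Yt)$ gives the first claim.

For the second claim, let $\ell\to\infty$ and use that $\sigma=0$ outside $\Omega$. This gives $E_t/t\le3Y\int_\Omega r^{-1}dx$. Among sets of volume $V$, the integral is largest for a ball centered at $0$, where it equals $2\pi(3V/4\pi)^{2/3}$. □

Taking $t=d$ and using (2.3) and $E\ge E_d$ proves the lower bounds in Theorem 1.1. Taking $t=a$ gives the explicit bound $E\ge0.43\,pa^3\sqrt{p/Y}$.

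The proof also indicates what a good design looks like. Suppose that $E$ is within a fixed factor of $E_*$. Then (2.4) and (2.5) show that $E_t$ is comparable to $pd^2t$ for $2d\le t\le cd\sqrt{p/Y}$. In the mean square sense, the field must decay like $B_0d/r$.

### 2.2. Solenoids.

We now use the test field $v=h(r)(x_1,x_2,-x_3)$. The symmetric part of $\nabla v$ is diagonal in the frame $(e_\rho,e_\phi,e_z)$, with entries

$$h+rh'\sin^2\theta,\qquad h,\qquad -h-rh'\cos^2\theta. \tag{2.6}$$

Consequently

$$-2\,T:\nabla v=(3h+rh')B_z^2-(h+rh')B_\rho^2-(h+rh'\cos2\theta)B_\phi^2. \tag{2.7}$$

**PROPOSITION 2.2.** *If the magnet is a solenoid and $p\ge Y$, then $E\ge cYd^3e^{p/Y}$. If the solenoid lies in $\{r\le R\}$, then* (1.7) *holds.*

*Proof.* The field of a solenoid is axisymmetric and has $B_\phi=0$. In particular, $\bar B(s)$ is parallel to $e_z$. For $0<t\le\ell$ with $t\le d$, take

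$$h=t^{-2}r^{-1}\ \text{ on }(0,t],\qquad h=r^{-3}\ \text{ on }[t,\ell],\qquad h=\ell^{-3}(2-r/\ell)\ \text{ on }[\ell,2\ell],$$

and $h=0$ beyond. Then $v\in W^{1,1}$. We estimate (2.1) in the three regions.

For $r<t$, (2.7) gives $-T:\nabla v=t^{-2}r^{-1}B_z^2$. Its integral is at least $2\pi\min_{s\le t}|\bar B(s)|^2$. Since $|\nabla v|\le Ct^{-2}r^{-1}$, the stress contributes at most $CY$.

For $t<r<\ell$, (2.7) gives $-T:\nabla v=r^{-3}B_\rho^2\ge0$. By (2.6),

$$|\sigma:\nabla v|\le Yr^{-3}\big(|3\cos^2\theta-2|+1+|3\cos^2\theta-1|\big).$$

The mean of the bracket over the unit sphere is

$$\gamma=\int_0^1\big(|3s^2-2|+1+|3s^2-1|\big)\,ds=\frac{4+8\sqrt2}{3\sqrt3}<2.95.$$

The stress therefore contributes at most $4\pi\gamma Y\log(\ell/t)$.

For $\ell<r<2\ell$ we have $|\nabla v|\le C\ell^{-3}$. The field and the stress contribute at most $CE/\ell^3$ and $CY$ in absolute value. Adding the three regions,

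$$\tfrac12\min_{s\le t}|\bar B(s)|^2\le\gamma Y\log(\ell/t)+CY+CE/\ell^3. \tag{2.8}$$

Take $t=d/200$ and $\ell^3=E/Y$. We have $\ell\ge t$ by (2.3) and $p\ge Y$. By (2.2), the left side of (2.8) is at least $0.99p$. Since $\gamma/0.99<3$, we obtain

$$p\le Y\log\frac{E}{Yt^3}+CY,$$

which is the energy bound.

For (1.7), take $t=a$ and $\ell>R$. The left side of (2.8) is then at least $p$. The stress contributes only on $\{a<r<R\}$, so $p\le\gamma Y\log(R/a)+CE/\ell^3$. Let $\ell\to\infty$. □

## 3. Designs.

In this section we construct the magnets that give the two upper bounds. Both have axisymmetric stresses with $\sigma_{\rho\phi}=\sigma_{\rho z}=0$. With $f=J\times B$, equilibrium then reads

$$\partial_\rho(\rho\sigma_{\rho\rho})-\sigma_{\phi\phi}+\rho f_\rho=0,\qquad \partial_z\sigma_{\phi z}+f_\phi=0,\qquad \partial_z\sigma_{zz}+f_z=0. \tag{3.1}$$

We also use the scaling

$$(B,\sigma)\longmapsto\big(\beta B(x/\ell),\ \beta^2\sigma(x/\ell)\big). \tag{3.2}$$

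It preserves (1.1), and it multiplies lengths by $\ell$, the current density by $\beta/\ell$, and the energy by $\beta^2\ell^3$.

### 3.1. A Finite Solenoid.

The first design is the classical equal-stress coil, with its ends taken into account.

**PROPOSITION 3.1.** *If $p\ge Y$, then $E_{\rm sol}\le CYd^3e^{2p/Y}$.*

*Proof.* By (3.2) we may assume $Y=d=1$. Then $a\le1$ and $\Lambda\ge B_0>1$. Let $R>1$, $\lambda=1.8$, and $n(\rho)=\sqrt{\log(3R/\rho)}$. Define

$$m(\rho)=\lambda\big(n(\rho)-n(R)\big)\quad\text{for }1\le\rho\le R,$$

with $m=m(1)$ for $\rho<1$ and $m=0$ for $\rho>R$. Note that $m^2\le\lambda^2\log_+(R/\rho)$.

Let $B$ be the $L^2$-orthogonal projection of $M=m(\rho)1_{\{|z|<R\}}e_z$ onto the divergence-free fields. Then $E\le\frac12\int|M|^2\le CR^3$. The current $J=\operatorname{curl}M$ is supported in $\{1\le\rho\le R,\ |z|\le R\}$. There it equals $je_\phi$ with $j=\lambda/(2\rho n)<1$.

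The difference $B-M$ is the Coulomb field of the surface charges $\pm m$ on $z=\pm R$. Let $P_t$ denote convolution in $\mathbb R^2$ with the Poisson kernel $t/(2\pi(t^2+|y|^2)^{3/2})$. Then

$$B_z=m-\tfrac12\big(P_{R-z}m+P_{R+z}m\big)\qquad(|z|<R). \tag{3.3}$$

Consider a circle centered at a point $y$ with $0<|y|=\rho\le R$. If its radius exceeds $2R$, then $m=0$ on it. Otherwise, $m^2$ is bounded on it by the superharmonic function $\lambda^2\log(3R/|\cdot|)$. In both cases the mean of $m^2$ over the circle is at most $\lambda^2n(\rho)^2$. The Poisson kernel is a radial probability density, so $0\le P_tm\le\lambda n$. By (3.3) and continuity,

$$m-\lambda n\le B_z\le m\qquad(0<\rho\le R,\ |z|\le R). \tag{3.4}$$

It follows that $|\rho f_\rho|=\rho j|B_z|\le\lambda^2/2<2$ in the winding. For $|z|<R$, set $q=\rho f_\rho/2$ for $\rho\le R$ and

$$q=-\frac1R\int_0^Rq(s,z)\,ds\quad\text{for }R<\rho<2R.$$

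Set $q=0$ elsewhere. Define the diagonal stress

$$\sigma_{\rho\rho}=-\frac1\rho\int_0^\rho q\,ds,\qquad \sigma_{\phi\phi}=\rho f_\rho-q,\qquad \sigma_{zz}=-\int_{-\infty}^zf_z\,dz'.$$

It satisfies (3.1) and vanishes for $\rho<1$. It has compact support, because $\int_0^\infty q\,d\rho=0$ and $f_z$ is odd in $z$. Since $|q|\le1$ and $|\sigma_{\phi\phi}|=|q|$, its first two entries are bounded by $1$.

The third entry vanishes outside the winding. In the winding, $f_z=-jB_\rho$. The divergence theorem, (3.4), and Jensen's inequality give

$$\rho\,\Big|\int_{-R}^zB_\rho\,dz'\Big|=\Big|\int_0^\rho\big(B_z(s,-R)-B_z(s,z)\big)s\,ds\Big|\le\lambda\int_0^\rho n(s)s\,ds\le\frac{\lambda\rho^2}{2}\sqrt{n(\rho)^2+\tfrac12}.$$

As $n\ge1$, we get $|\sigma_{zz}|\le(\lambda^2/4)\sqrt{3/2}<1$. So the solenoid is admissible.

Finally, $P_Rm(0)\le(2\pi R^2)^{-1}\int_{\mathbb R^2}m\le C$. Hence (3.3) gives $B_z(0)\ge\lambda\sqrt{\log R}-C_0$ for an absolute constant $C_0>0$. Choose $R$ so that the right side equals $B_0$. Since $\lambda^2>3$,

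$$3\log R=3(B_0+C_0)^2/\lambda^2\le2p+C.$$

Thus $E\le Ce^{2p}$. □

Together with Proposition 2.2, this proves Theorem 1.2.

### 3.2. A Magnet of Optimal Order.

We start from the spherical force-free field of Chandrasekhar [2]. It has the $1/r$ decay called for by §2.1, and no nonzero force-free field is $o(1/r)$ [11]. However, it carries current along the axis. Deleting the current in a fixed cylinder would leave forces that do not tend to zero as the magnet grows, so we must open the bore while keeping the field exactly force-free.

Enciso, Poyato, and Soler [4] perturbed such fields on exterior domains, making the ratio of current to field nonconstant. Here that ratio must vanish on an infinite cylinder. We reduce the problem to a nonlinear Helmholtz equation and solve it by a fixed point argument around a linear wave, in the manner of [8], [9].

#### 3.2.1. A Force-Free Field with a Bore.

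Let $\xi=\rho e_\phi=(-x_2,x_1,0)$. For smooth axisymmetric functions $u$ and $g$, define the divergence-free field

$$\mathcal B[u,g]=\operatorname{curl}(u\xi)+g\xi=\nabla u\times\xi+2ue_z+g\xi.$$

A direct calculation gives

$$\operatorname{curl}\mathcal B[u,g]=\mathcal B[g,-Lu],\qquad L=\partial_\rho^2+\frac3\rho\partial_\rho+\partial_z^2. \tag{3.5}$$

Off the axis, $\operatorname{curl}(u\xi)=\nabla\psi\times\nabla\phi$, where $\psi=\rho^2u$. Suppose that on some open set, for a smooth function $F$,

$$\rho^2g=F(\psi),\qquad -Lu=F'(\psi)\,g. \tag{3.6}$$

Then $\operatorname{curl}\mathcal B[u,g]=F'(\psi)\,\mathcal B[u,g]$ on that set. We will use a different $F$ in each shell where $u$ keeps one sign. Write $\langle x\rangle=1+|x|$.

**PROPOSITION 3.2.** *There are $a_0>0$ and smooth axisymmetric functions $u,g$ on $\mathbb R^3$, even in $z$, such that*

$$|u|+|\nabla u|+|g|\le C\langle r\rangle^{-2},\qquad u(0)\ge\tfrac12.$$

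*The field $B=\mathcal B[u,g]$ satisfies $\operatorname{curl}B=\alpha B$ with $\alpha$ bounded, and $\alpha=g=0$ for $\rho\le a_0$.*

*Proof.* As in [2], we regard $L$ as the Laplacian on $\mathbb R^5$, with $x=(y,z)$, $y\in\mathbb R^4$, and $\rho=|y|$.

*Step 1. The linear wave.* The function

$$U(r)=3(\sin r-r\cos r)/r^3$$

solves $\Delta U+U=0$ in $\mathbb R^5$, and $U(0)=1$. By uniqueness for the radial equation, $U$ and $U'$ have no common zero. At infinity,

$$U=-3r^{-2}\cos r+O(r^{-3}),\qquad U'=3r^{-2}\sin r+O(r^{-3}).$$

Thus $\langle r\rangle^2(|U|+|U'|)\ge c$. Moreover, $\langle r\rangle^2U$ and $\langle r\rangle^2U'$ are Lipschitz on $[0,\infty)$. We can therefore fix $\varepsilon\in(0,\frac12]$ such that, on every interval of length $\varepsilon$, one of these two functions has absolute value at least $2\varepsilon$ throughout.

Let $K$ be the set of $u\in C^1(\mathbb R^5)$ that depend only on $\rho$ and $|z|$ and satisfy

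$$|u-U|+|\nabla(u-U)|\le\varepsilon\langle r\rangle^{-2}.$$

Since $U(k\pi)=3(-1)^{k+1}/(k\pi)^2$, every $u\in K$ satisfies

$$u>0\ \text{ on }r=(2k-1)\pi,\qquad u<0\ \text{ on }r=2k\pi\qquad(k=1,2,\dots). \tag{3.7}$$

Also, for every unit vector $\omega$, every interval $I\subset[0,\infty)$ of length $2$, and every $h>0$,

$$\big|\{r\in I:\ \langle r\rangle^2|u(r\omega)|\le h\}\big|\le Ch. \tag{3.8}$$

This is trivial for $h\ge\varepsilon$. For $h<\varepsilon$, cover $I$ by a bounded number of intervals of length $\varepsilon$. On each of them, either $\langle r\rangle^2|u|\ge\varepsilon$, or $u$ is monotone with $\langle r\rangle^2|\partial_ru|\ge\varepsilon$. In the first case the interval contributes nothing. In the second it contributes at most $Ch$, because $\langle r\rangle$ varies on it by a factor of at most $2$.

*Step 2. The nonlinear equation.* Fix a smooth even function $\eta$ with values in $[0,1]$, equal to $0$ on $[-1,1]$ and to $1$ outside $(-2,2)$. Put

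$$A(s)=\eta(s)+s\eta'(s),\qquad \nu(s)=A(s)\eta(s)-1.$$

Then $\nu$ is bounded and vanishes for $|s|\ge2$.

Let $0<\delta\le1$. Until $\delta$ is chosen, all constants are independent of it. For $k=1,2,\dots$, define two step functions of $r\ge0$ by

$$\tau_+=\delta/k^2\ \text{ on }[(2k-2)\pi,\,2k\pi),\qquad \tau_-=\delta/k^2\ \text{ on }[(2k-3)\pi,\,(2k-1)\pi).$$

Both are comparable to $\delta\langle r\rangle^{-2}$. For $u\in K$, set $s[u]=\rho^2u/\tau_+$ where $u\ge0$ and $s[u]=\rho^2u/\tau_-$ where $u<0$. We will solve

$$-(\Delta+1)u=S[u],\qquad S[u]=\nu(s[u])\,u. \tag{3.9}$$

*Step 3. The size of the source.* Let $u\in K$ and $W=\langle r\rangle^2|S[u]|$. Where $W\ne0$ we have $|s[u]|<2$, and so $\langle r\rangle^2|u|\le C\delta/\rho^2$. In particular,

$$W\le C\min\{1,\ \delta/\rho^2\}.$$

We claim that the unit ball $Q$ centered at any point $x_0=(y_0,z_0)$ satisfies

$$\int_QW\le C\delta\langle y_0\rangle^{-4}. \tag{3.10}$$

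For $|y_0|\le2$ this holds because $|y|^{-2}$ is locally integrable in $\mathbb R^4$.

For $|y_0|>2$, put $h=C\delta/|y_0|^2$. On $Q$ we have $W\le Ch$, and $W=0$ unless $\langle r\rangle^2|u|\le h$. In polar coordinates, $Q$ lies in the product of an interval of length $2$ and a spherical cap of area at most $C|x_0|^{-4}$. By (3.8), the part of $Q$ where $W\neq0$ has measure at most $Ch$. So $\int_QW\le Ch^2$, which proves (3.10).

Let $\kappa(x)=|x|^{-2}+|x|^{-4}$. We next show that

$$\sup_x\int\kappa(x-x')W(x')\,dx'\le C\delta^{1/6}. \tag{3.11}$$

For $|x-x'|\le1$ we use Hölder's inequality. The kernel $\kappa$ is locally in $L^{6/5}(\mathbb R^5)$, and (3.10) together with $W\le C$ gives $\|W\|_{L^6(Q)}\le C\delta^{1/6}$.

For $|x-x'|>1$, the kernel is at most $C\langle x-x'\rangle^{-2}$. This weight varies by a bounded factor on unit balls. Averaging (3.10) over the center of $Q$, we bound this part of the integral by

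$$C\delta\int_{\mathbb R^5}\langle x-x'\rangle^{-2}\langle y'\rangle^{-4}dx'\le C\delta\int_{\mathbb R^4}\langle y-y'\rangle^{-1}\langle y'\rangle^{-4}dy'\le C\delta.$$

The last step is Hölder's inequality with exponents $5$ and $5/4$. This proves (3.11).

*Step 4. The fixed point.* The operator $-(\Delta+1)$ on $\mathbb R^5$ has the fundamental solution

$$G=\frac{\cos r+r\sin r}{8\pi^2r^3},\qquad |G|+|\nabla G|\le C\kappa.$$

From $\langle x\rangle^2\le2\langle x'\rangle^2+2|x-x'|^2$ we get

$$\langle x\rangle^2\,\kappa(x-x')\,\langle x'\rangle^{-2}\le4\kappa(x-x')+2\kappa(x').$$

Applying (3.11) at $x$ and at $0$ gives

$$\big(|G|+|\nabla G|\big)*|S[u]|\le C\delta^{1/6}\langle r\rangle^{-2}. \tag{3.12}$$

By (3.11), the region $|x'|>N$ contributes at most $CN^{-2}$ to the left side, uniformly in $x$ and $u$. Since $S[u]$ is bounded, it follows that $G*S[u]$ is $C^1$ and that $-(\Delta+1)(G*S[u])=S[u]$.

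Fix $\delta$ so that $C\delta^{1/6}\le\varepsilon$ in (3.12). Then $\Phi(u)=U+G*S[u]$ maps $K$ into itself.

The set $K$ is closed and convex in the Fréchet space $C^1(\mathbb R^5)$, with locally uniform convergence of functions and gradients. If $u_i\to u$ in $K$, then $S[u_i]\to S[u]$ pointwise and boundedly. With the uniform tail estimate, this shows that $\Phi$ is continuous.

The functions $\Phi(u)$ and their Laplacians are uniformly bounded. By interior $C^{1,1/2}$ estimates [6], $\Phi(K)$ is relatively compact. The Schauder–Tychonoff theorem states that a continuous self-map of a nonempty closed convex subset of a Fréchet space has a fixed point if its image is relatively compact. So (3.9) has a solution $u\in K$.

*Step 5. The field.* Set $g=\eta(s[u])u$ and $\alpha=A(s[u])$. Then (3.9) says that $-\Delta u=\alpha g$.

By (3.7), $\tau_+$ jumps only where $u<0$, and $\tau_-$ jumps only where $u>0$. Hence every point has a neighborhood on which

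$$s[u]=\frac{\max(\psi,0)}{t_+}+\frac{\min(\psi,0)}{t_-}$$

for *constants* $t_\pm>0$. The functions $\eta$ and $A$ vanish near $0$, so on this neighborhood $\eta(s[u])$ and $\alpha$ are smooth functions of $\psi=|y|^2u$. Elliptic regularity now shows that $u$ and $g$ are smooth.

On the same neighborhood, $F(\psi)=\psi\,\eta(s[u])$ satisfies $F'(\psi)=\alpha$. Thus (3.6) holds locally everywhere, and $\operatorname{curl}B=\alpha B$.

The bounds on $u$ and $g$ follow from $u\in K$ and $|g|\le|u|$. Finally, $|s[u]|\le C\rho^2/\delta$. This is at most $1$ for $\rho\le a_0=c\sqrt\delta$, and there $\alpha=g=0$. □

#### 3.2.2. The Finite Magnet.

It remains to cut the field off, keep the bore free of current, and support the resulting forces.

**PROPOSITION 3.3.** *For every sufficiently large $R$ there is a smooth axisymmetric magnet $(\hat B,\sigma)$, contained in $\{\rho\ge a_0,\ r\le R\}$, with*

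$$|\hat B(0)|\ge\tfrac12,\qquad |\operatorname{curl}\hat B|\le C,\qquad |\sigma|\le CR^{-2},\qquad E\le CR.$$

*Proof.* Take $u$, $g$, and $B$ from Proposition 3.2, and let $J=\operatorname{curl}B$. Then $|B|+|J|\le C\langle r\rangle^{-1}$ and $J\times B=0$.

Let $\chi=\chi_0(r/R)$, where $\chi_0$ is a fixed smooth function equal to $1$ on $[0,\frac12]$ and to $0$ on $[1,\infty)$. Let $D=\{R/2\le r\le R\}$. By (3.5),

$$\mathcal B[\chi u,\chi g]=\chi B+u\nabla\chi\times\xi,\qquad \operatorname{curl}\mathcal B[\chi u,\chi g]=\chi J+g\nabla\chi\times\xi-q\xi,$$

where $q=2\nabla\chi\cdot\nabla u+uL\chi$ satisfies $|q|\le CR^{-3}1_D$.

Only the term $q\xi$ puts current in the bore. To remove it, fix a smooth function $\zeta(\rho)$ equal to $1$ for $\rho\le a_0$ and to $0$ for $\rho\ge2a_0$. The current $\zeta q\xi$ is smooth, compactly supported, and divergence free. Its Biot–Savart field $b$ satisfies

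$$|b(x)|\le CR^{-3}\int_{\rho'<2a_0}\frac{dx'}{|x-x'|^2}\le CR^{-3},\qquad \|b\|_{L^2}\le C\|\zeta q\xi\|_{L^{6/5}}\le C.$$

For the first bound, integration in $z'$ leaves a reciprocal distance integrated over a fixed disk. The second is the Hardy–Littlewood–Sobolev inequality.

Set $\hat B=\mathcal B[\chi u,\chi g]+b$. Its current is

$$\hat J=\chi J+g\nabla\chi\times\xi-(1-\zeta)q\xi,$$

which vanishes for $\rho\le a_0$ and for $r\ge R$. We have

$$|\hat B-\chi B|\le CR^{-2}1_D+CR^{-3},\qquad |\hat J-\chi J|\le CR^{-2}1_D. \tag{3.13}$$

Since $|B(0)|=2u(0)\ge1$, the bounds on $\hat B(0)$ and $\hat J$ follow. Since $|\hat B-b|\le C\langle r\rangle^{-1}1_{\{r\le R\}}$, we also have $E\le CR$.

Because $J\times B=0$, the Lorentz force is

$$f=\hat J\times\hat B=\chi J\times(\hat B-\chi B)+(\hat J-\chi J)\times\hat B.$$

Here $J$ is bounded everywhere, and $J$ and $\hat B$ are $O(1/R)$ on $D$. So (3.13) gives $|f|\le CR^{-3}$.

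The $\rho$-components of $\hat B$ and $\hat J$ are odd in $z$, and their other components are even. Therefore $f_\phi$ and $f_z$ are odd in $z$. Define a symmetric tensor by

$$\sigma_{\phi\phi}=\rho f_\rho,\qquad \sigma_{\phi z}=-\int_{-\infty}^zf_\phi\,dz',\qquad \sigma_{zz}=-\int_{-\infty}^zf_z\,dz',\qquad \sigma e_\rho=0. \tag{3.14}$$

It is smooth and satisfies (3.1). By oddness, it vanishes outside $\{\rho\ge a_0,\ r\le R\}$. Finally, $|\sigma|\le CR\sup|f|\le CR^{-2}$. □

*Proof of Theorem 1.1.* The lower bounds were proved in §2.1. For the upper bound, apply (3.2) to the magnet of Proposition 3.3 with

$$\beta=2B_0,\qquad \ell=C_1d,\qquad R=C_1\big(1+\sqrt{p/Y}\big),$$

where $C_1$ is a large absolute constant. The scaled magnet has the following properties.

- Its central field is at least $B_0$.
- Its bore radius is at least $C_1a_0d\ge a$.
- Its current density is at most $CB_0/(C_1d)\le\Lambda$.
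- Its stress is at most $Cp/R^2\le Y$.

So it is admissible. It lies in a ball of radius $\ell R$, and its energy is at most $C\beta^2\ell^3R$. These are the asserted bounds. □

#### 3.2.3. Conclusions.

In the model (1.1)–(1.2), the choice of winding matters far more at high fields than any tuning of a solenoid. For fixed $a$, $Y$, and $\Lambda$, the best solenoid field grows like $\sqrt{\log E}$, while the true optimum (1.5) grows like a power of $E$. The last term of (2.7) identifies what solenoids lack, namely an azimuthal field. This suggests adding the pitch of each layer to the variables of a search like the one in [7].

The stress (3.14) transmits no traction across cylinders coaxial with the bore. The magnet may therefore be viewed as a nest of thin free-standing tubes, whose stresses are fixed by equilibrium alone.

We have not evaluated the upper constant in (1.4), so we make no claim that this design improves on existing magnets at present-day fields. The model omits discrete wires, leads, eddy currents, and inertia, and it counts only the stored magnetic energy. It also does not cover materials limited by the von Mises stress alone. The best constants in (1.4) and the exact exponential rate in (1.6) remain to be found.
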